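# Multivariable Markov and covariance interpolation with maximal input variance: existence and degree of the optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov and covariance interpolation asks for a stable system $W$ and an input covariance $\Lambda$ that reproduce given first- and second-order data. Enqvist treated scalar data from an input-to-state filter by maximizing $\Lambda$. Here we allow $m$ inputs and $p$ outputs and maximize $\det\Lambda$. One scalar filter of order $n$ acts on every channel, the state covariance is positive definite, and the Markov data have full input rank. We give a necessary and sufficient condition for an optimizer to exist, prove that it holds for generic data, and describe all optimizers of least McMillan degree. This degree is at most $np-\lceil m/n\rceil$, and on an open set of data no choice of $\Lambda$ gives less. For $m=p$ and each fixed $n\ge2$, deciding whether some $\Lambda$ allows degree at most $(n-1)p$ is NP-hard. In the scalar case we supply a missing existence condition and remove the multiplicity assumption from the uniqueness statement.

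## I. INTRODUCTION

Matching an impulse response together with output covariances goes back to Mullis and Roberts [2] and Inouye [3]. For known input covariance, the theory of q-Markov COVERs [4]–[6] constructs models by factoring a data matrix and completing an isometry. Other interpolation points and tangential data are treated in [7], [8]. Enqvist [9] made the input variance a design variable and obtained a unique stable scalar model of reduced degree for generic data at the origin. In [1] he allowed arbitrary points in the disc.

Theorem 9 of [1] identifies the maximal variance with a generalized eigenvalue. It gives an optimizer of degree at most $n-1$ and asserts uniqueness when the eigenvalue is simple. The multivariable case is left there as future work. We settle it when one scalar filter is applied to every channel, under the nondegeneracy assumptions of Section II. The results are as follows.

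- A rank test on the unit circle decides whether the maximum is attained, and generic data pass it (Theorem 10). The test is needed even for scalar data, where the existence claim of [1, Theorem 9] can fail (Section IV).
- When an optimizer exists, maximizing the variance saves at least $\lceil m/n\rceil$ of the $np$ states. For every filter and all $m\le np$, there is an open set of data on which no interpolant saves more (Theorem 10).
- For square systems and $n\ge2$, it is NP-hard to decide whether $p$ states can be saved (Theorem 12).

Several ingredients are known. The data matrix and its isometric completions come from [4]–[6]. If $\Lambda$ is fixed and the covariance condition is weakened to an inequality, the problem is one of relaxed commutant lifting [11]. Lemmas 1 and 2 are state-space versions of constructions from these theories, and our uniqueness criterion is the one ter Horst [12] found for the inequality problem. The inequality problem is solvable whenever the data matrix is nonnegative, whereas the equality problem need not be.

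A multivariable problem at the origin with variable input variance was considered in [10], which we know only through its description in [1]. Georgiou [13] extracts a maximal white noise component from a state covariance by convex optimization. We therefore claim no priority for the use of a semidefinite program.

## II. PROBLEM FORMULATION

### A. The interpolation conditions

Let $F^\star$ denote the pointwise adjoint on the unit circle, and put $\langle F_1,F_2\rangle=\frac1{2\pi}\int F_1F_2^\star\,d\theta$. Let $P_+$ be the projection onto the Hardy space $H^2$. A matrix is *stable* if its eigenvalues lie in the open unit disc. The degree of $W$ is its McMillan degree, taken to be infinite if $W$ is not rational.

We begin with two input-to-state filters, one for the covariances and one for the Markov data:
$$G(z)=(I-zA)^{-1}B,\qquad \tilde G(z)=(I-z\tilde A)^{-1}\tilde B. \tag{1}$$
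Both pairs are reachable, and $A$, $\tilde A$ are stable. The matrix $B$ is $N\times p$ of rank $p$, and $\tilde B$ has $m\ge1$ columns.

An *interpolant* is a $p\times m$ matrix $W$ over $H^2$, together with an $m\times m$ matrix $\Lambda\succ0$, such that
$$\langle GW\Lambda,GW\rangle=\Sigma,\qquad \langle\tilde G,W\rangle=H. \tag{2}$$
Put $B^+=(B^*B)^{-1}B^*$ and $\Pi=I-BB^+$. Throughout, we assume
$$\Sigma\succ0,\qquad \Pi(\Sigma-A\Sigma A^*)\Pi=0. \tag{3}$$
The linear condition is the usual structure of a state covariance [13]. Since $\Pi G=z\Pi AG$, it holds for every matrix of the form $\int G\,d\mu\,G^\star$.

Define $\mathcal H$ and $\mathcal G_\Lambda\succ0$ by the Stein equations
$$\mathcal H=\tilde A\mathcal HA^*+HB^*,\qquad \mathcal G_\Lambda=\tilde A\mathcal G_\Lambda\tilde A^*+\tilde B\Lambda^{-1}\tilde B^*. \tag{4}$$
The *data matrix* is
$$\Delta(\Lambda)=\Sigma-\mathcal H^*\mathcal G_\Lambda^{-1}\mathcal H. \tag{5}$$

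### B. Channelwise input-to-state filters

Let $g(z)=(I-zA_0)^{-1}B_0$ be a stable, reachable filter with one input and $n$ states. After a change of state coordinates, $\langle g,g\rangle=I_n$. The filters are called *channelwise* if
$$G=g\otimes I_p,\qquad \tilde G=g\otimes I_m .$$
Then $N=np$. The case $m=p=1$ is the setting of [1].

Split $H$ and $\mathcal H$ into $n$ block rows $H_j$ and $\mathcal H_j$, each with $m$ rows. Since $\mathcal G_\Lambda=I_n\otimes\Lambda^{-1}$,
$$\Delta(\Lambda)=\Sigma-\sum_{j=1}^n\mathcal H_j^*\Lambda\mathcal H_j. \tag{6}$$
We use this formula also for singular $\Lambda$. The Markov data have *full input rank* if
$$\operatorname{rank}\,[H_1\ \cdots\ H_n]=m. \tag{7}$$
This requires $m\le np$, and for $m=1$ it means $H\neq0$.

Multiplying (4) by $I_n\otimes u^*$ shows that $(I_n\otimes u^*)\mathcal H=0$ if and only if $(I_n\otimes u^*)H=0$. Hence (7) is equivalent to $\sum_j\mathcal H_j\mathcal H_j^*\succ0$.

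## III. THE GLOBAL OPTIMIZATION PROBLEM

The problem to be solved is
$$(\mathfrak S)\qquad \text{maximize }\det\Lambda\ \text{ over all interpolants }(W,\Lambda).$$
We first determine which $\Lambda$ occur, then the degrees they allow, and finally optimize.

### A. A fixed input covariance

In this subsection the filters (1) are arbitrary. Fix $\Lambda\succ0$ and write $\Delta=\Delta(\Lambda)$. Replace $W$, $\tilde G$ and $H$ by
$$W\Lambda^{1/2},\qquad \mathcal G_\Lambda^{-1/2}\tilde G\Lambda^{-1/2},\qquad \mathcal G_\Lambda^{-1/2}H .$$
This leaves $\Delta$ unchanged and reduces the problem to
$$\Lambda=I,\qquad \tilde A\tilde A^*+\tilde B\tilde B^*=I,\qquad \Delta=\Sigma-\mathcal H^*\mathcal H.$$
A channelwise $\tilde G$ is not altered. The lemmas of Subsections A and B use this normalization.

Complete $[\tilde A\ \tilde B]$ by rows $[\tilde C\ \tilde D]$ to a unitary matrix, and put
$$\Theta=\tilde D+z\tilde C\tilde G,\qquad J=A\mathcal H^*\tilde C^*.$$
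The unitary matrix maps $\begin{bmatrix}z\tilde G\\ I\end{bmatrix}$ to $\begin{bmatrix}\tilde G\\ \Theta\end{bmatrix}$. Therefore $\Theta$ is unitary on the circle, and
$$z\tilde G=\tilde A^*\tilde G+\tilde C^*\Theta,\qquad I=\tilde B^*\tilde G+\tilde D^*\Theta. \tag{8}$$

The function $\tilde G\Theta^\star=(zI-\tilde A^*)^{-1}\tilde C^*$ contains only negative powers of $z$. So the orthonormal rows of $\tilde G$ are orthogonal to $(H^2)^{1\times m}\Theta$. By (8), the sum of their span and $(H^2)^{1\times m}\Theta$ contains the constants and is shift invariant. It is closed, so it equals $(H^2)^{1\times m}$.

**Lemma 1.** *The relation*
$$GW=\mathcal H^*\tilde G+T\Theta \tag{9}$$
*is a bijection between the $H^2$ solutions $W$ of $\langle\tilde G,W\rangle=H$ and the $H^2$ solutions $T$ of*
$$\Pi\big((I-zA)T-J\big)=0. \tag{10}$$
*The function $W$ is an interpolant if and only if $\langle T,T\rangle=\Delta$.*

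We call $T$ the *tail* of $W$.

*Proof.* By (4) and (8), every $T$ satisfies
$$(I-zA)(\mathcal H^*\tilde G+T\Theta)=BH^*\tilde G+\big((I-zA)T-J\big)\Theta .$$
Suppose $\langle\tilde G,W\rangle=H$. From $GW=BW+zAGW$ and $\tilde G=\tilde B+z\tilde A\tilde G$, the matrix $\langle\tilde G,GW\rangle$ solves the first equation in (4). It therefore equals $\mathcal H$. The orthogonal decomposition above gives (9), and applying $\Pi$ to the displayed identity gives (10).

Conversely, if (10) holds, the same identity shows that
$$W=H^*\tilde G+B^+\big((I-zA)T-J\big)\Theta \tag{11}$$
satisfies (9). Orthogonality gives $\langle\tilde G,W\rangle=H$. Finally, (9) gives $\langle GW,GW\rangle=\mathcal H^*\mathcal H+\langle T,T\rangle$. ∎

Call $[F\ E]$ a *normalized pair* if $F$ is square, $E$ has $m$ columns, and $FF^*+EE^*=I$. We use two facts about such pairs.

First, $t=(I-zF)^{-1}E$ lies in $H^2$ and $\langle t,t\rangle=I-\lim_kF^kF^{*k}$. This equals $I$ when $F$ is stable.

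Second, $xF=\lambda x$ implies $\|xE\|^2=(1-|\lambda|^2)\|x\|^2$. So $F$ is stable exactly when $(F,E)$ is reachable. Consequently, if a connected real-analytic family of normalized pairs has one stable member, its stable members form an open dense set of full measure.

**Lemma 2.** *Let $\Delta=\Gamma\Gamma^*$, where $\Gamma$ has full column rank $r$, and put*
$$d=\dim(\operatorname{ran}\Delta\cap\operatorname{ran}B).$$
*There are normalized pairs with*
$$\Pi\Gamma\,[F\ \ E]=\Pi\,[A\Gamma\ \ J]. \tag{12}$$
*They are parametrized bijectively by the $d\times(d+m)$ matrices with orthonormal rows.*

We call these pairs *completions*. The parameter set is a connected Stiefel manifold, of positive dimension when $d>0$.

*Proof.* By (4), $\Pi\mathcal H^*=\Pi A\mathcal H^*\tilde A^*$. Together with (3) and $I-\tilde A^*\tilde A=\tilde C^*\tilde C$, this gives
$$\Pi\Delta\Pi=\Pi(A\Delta A^*+JJ^*)\Pi.$$
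Thus $\xi\Pi\Gamma\mapsto\xi\Pi[A\Gamma\ J]$ is a well-defined isometry from the row space $\mathcal R$ of $\Pi\Gamma$ into $\mathbb C^{1\times(r+m)}$. The completions are its isometric extensions to $\mathbb C^{1\times r}$. Its domain has codimension $\dim\ker\Pi\Gamma=d$, and its range has codimension $d+m$. ∎

Existence of an interpolant is governed by the condition
$$\operatorname{rank}\,[\Delta\ \ G(z)]=\operatorname{rank}\,[\Delta\ \ B]\qquad\text{for all }|z|=1. \tag{R}$$

**Lemma 3.** *Let $\Delta\succeq0$, and let $[F\ E]$ be any completion. Then (R) holds if and only if $\mathcal R$ contains no left eigenvector of $F$ with unimodular eigenvalue. If (R) holds, some completion has stable $F$.*

*Proof.* For $|z|\le1$, multiplication by $I-zA$ and (12) give
$$\operatorname{rank}\,[\Delta\ \ G(z)]=p+\operatorname{rank}\Pi(I-zA)\Gamma=p+\dim\mathcal R(I-zF).$$
Comparison with $z=0$ proves the first assertion.

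Assume (R). Choose a completion $V=[F\ E]$ for which the number $s$ of unimodular eigenvalues of $F$, counted with multiplicity, is least. Suppose $s>0$.

Since $F$ is a contraction, a unitary change of basis gives $F=F_1\oplus F_2$, with $F_1$ unitary of size $s$ and $F_2$ stable. The first $s$ rows of $E$ then vanish. By the first assertion, $\mathcal R$ does not contain all of the first $s$ coordinate rows. So there is a unit column $v$ with $\Pi\Gamma v=0$ whose first $s$ entries form a vector $v_1\ne0$.

Let $w$ be a unit row orthogonal to the rows of $V$. It exists because $m\ge1$, and its first $s$ entries vanish. For real $\epsilon$, put
$$V_\epsilon=\big(I-(1-\cos\epsilon)vv^*\big)V+(\sin\epsilon)\,vw .$$
Then $V_\epsilon V_\epsilon^*=I$ and $\Pi\Gamma V_\epsilon=\Pi\Gamma V$, so $V_\epsilon$ is a completion. Its square part $F_\epsilon$ has blocks
$$F_{11}=\big(I-(1-\cos\epsilon)v_1v_1^*\big)F_1,\quad F_{12}=O(\epsilon),\quad F_{21}=O(\epsilon^2),\quad F_{22}=F_2+O(\epsilon).$$

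The spectra of $F_1$ and $F_2$ are disjoint. By the implicit function theorem, the equation
$$F_{21}+F_{22}X=X(F_{11}+F_{12}X)$$
has a solution $X=O(\epsilon^2)$. Thus $F_\epsilon$ is similar to a block triangular matrix with diagonal blocks $F_{11}+F_{12}X$ and $F_{22}-XF_{12}$. For small $\epsilon\neq0$ the second block is stable, while
$$|\det(F_{11}+F_{12}X)|=1-\tfrac12\epsilon^2\|v_1\|^2+O(\epsilon^3)<1 .$$
So $F_\epsilon$ has fewer than $s$ unimodular eigenvalues, a contradiction. ∎

**Theorem 4.** *Let the filters be as in (1), let $\Sigma$ satisfy (3), and fix $\Lambda\succ0$. An interpolant with input covariance $\Lambda$ exists if and only if $\Delta=\Delta(\Lambda)\succeq0$ and (R) holds. In that case there are infinitely many if $d>0$. If $d=0$ there is exactly one, namely*
$$W=(\xi G)^{-1}\,\xi\mathcal H^*\mathcal G_\Lambda^{-1}\tilde G\Lambda^{-1}, \tag{13}$$
*where $\xi$ is any $p\times N$ matrix with $\xi\Delta=0$ and $\det\xi G\not\equiv0$.*

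*Proof.* Lemma 1 shows that $\Delta\succeq0$ is necessary. Assume it, and fix a completion. The equality $\langle T,T\rangle=\Delta$ means that $T=\Gamma t$ with $t$ in $H^2$ and $\langle t,t\rangle=I$. Equation (10) then reads
$$\Pi\Gamma\big((I-zF)t-E\big)=0. \tag{14}$$

Suppose such a $t$ exists, and let $x\in\mathcal R$ satisfy $xF=\lambda x$ with $|\lambda|=1$. Then $xE=0$, so (14) gives $(1-\lambda z)xt=0$. Since $\langle t,t\rangle=I$, we get $x=0$. By Lemma 3, (R) holds.

Conversely, under (R) there is a stable completion. Each stable completion gives an interpolant through $t=(I-zF)^{-1}E$. Different ones give different interpolants, since $E=t(0)$ and $F=\langle t,zt\rangle$. If $d>0$, there are infinitely many stable completions.

If $d=0$, then $\Pi\Gamma$ is injective and (14) determines $t$. There is then a $\xi$ with $\xi\Delta=0$ and $\xi B=I$. For every $\xi$ with $\xi\Delta=0$ we have $\xi T=0$. Hence (9) gives (13) once the normalization is undone. ∎

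### B. The least degree

Now let the filters be channelwise. Put
$$\tau(z)=\det(I-zA_0),\qquad q(z)=\det(I-zA_0^*).$$
Neither polynomial vanishes in the closed disc. We may take $\Theta=bI_m$, where $b(z)=z^nq(1/z)/\tau(z)$ is the Blaschke product of $g$.

By reachability, there is a basis of rows $\eta_0,\dots,\eta_{n-1}$ with $\eta_ig=z^i/\tau$. For $i\ge1$ they satisfy $\eta_iB_0=0$ and $\eta_iA_0=\eta_{i-1}$. Given a contraction $F$ and a matrix $\mathcal C$ with $p$ rows, define $\Omega(\mathcal C,F)$ by
$$(\eta_i\otimes I_p)\,\Omega(\mathcal C,F)=\mathcal CF^{n-1-i}q(F)^{-1},\qquad 0\le i<n.$$
It depends continuously on $(\mathcal C,F)$.

**Lemma 5.** *Let $[F\ E]$ be a normalized pair, not necessarily stable, and let $t=(I-zF)^{-1}E$.*

*(a) The tail of $\mathcal D+z\mathcal Ct$, taken with respect to its own Markov data, is $\Omega(\mathcal C,F)t$.*

*(b) If $[F\ E]$ is a completion, then $\Gamma=\Omega(\mathcal C,F)$ for*
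$$\mathcal C=(\eta_{n-1}\otimes I_p)\,\Gamma q(F). \tag{15}$$
*Moreover, for some constant $\mathcal D$, the function $\mathcal D+z\mathcal Ct$ has Markov data $H$ and tail $\Gamma t$.*

*Proof.* By (9), the tail of any $W$ is $T=P_+(b^\star GW)$. Therefore
$$(\eta_i\otimes I_p)T=P_+\big(z^{i-n}q(1/z)^{-1}W\big). \tag{16}$$
For $W=\mathcal D+z\mathcal Ct$ we have $P_+(z^{-k-1}W)=\mathcal CF^kt$ for $k\ge0$. Expanding $1/q$ in its Taylor series, whose coefficients are absolutely summable, proves (a).

For (b), equation (12) gives $(\eta_i\otimes I)\Gamma F=(\eta_{i-1}\otimes I)\Gamma$ for $i\ge1$. Hence $\Gamma=\Omega(\mathcal C,F)$. The function $T=\Gamma t$ solves (10), so it is the tail of some $W$ with Markov data $H$. By (16),
$$P_+\big(q(1/z)(\eta_{n-1}\otimes I)T\big)=P_+(z^{-1}W).$$
Thus a tail determines its function up to an additive constant. By (a), $W-z\mathcal Ct$ is constant. ∎

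**Lemma 6.** *If interpolants with input covariance $\Lambda$ exist, their least degree is $r=\operatorname{rank}\Delta(\Lambda)$. Those of degree $r$ correspond bijectively to the stable completions.*

*Proof.* An interpolant of finite degree $\rho$ has a realization $\mathcal D+z\mathcal Ct$ with a stable normalized pair of order $\rho$. Lemmas 1 and 5(a) give $\Delta=\Omega\Omega^*$, where $\Omega=\Omega(\mathcal C,F)$ has $\rho$ columns. So $\rho\ge r$.

If $\rho=r$, a unitary change of state gives $\Omega=\Gamma$. Substituting $t=E+zFt$ in (10) yields
$$\Pi(\Gamma E-J)+z\Pi(\Gamma F-A\Gamma)t=0.$$
Set $z=0$, and then use the linear independence of the rows of $t$. This gives (12).

Conversely, stable completions exist and give distinct interpolants, by Lemma 3 and the proof of Theorem 4. These have degree at most $r$ by Lemma 5(b). ∎

### C. Maximizing the variance

Keep the channelwise filters, and assume $m\le np$. Let $\mathcal V$ be the real vector space of pairs $(\Sigma,H)$ in which $\Sigma$ is Hermitian and satisfies the linear condition in (3). Let $\mathcal U\subset\mathcal V$ be the open set where $\Sigma\succ0$ and (7) holds. Consider the convex program
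$$(\mathfrak P)\qquad\text{maximize }\log\det\Lambda\quad\text{subject to }\Lambda\succ0,\ \ \Delta(\Lambda)\succeq0.$$

**Lemma 7.** *For data in $\mathcal U$, the program $(\mathfrak P)$ has a unique solution $\Lambda_\circ$. A feasible $\Lambda$ equals $\Lambda_\circ$ if and only if there is a $Z\succeq0$ with*
$$Z\Delta(\Lambda)=0,\qquad \Lambda^{-1}=\sum_{j=1}^n\mathcal H_jZ\mathcal H_j^*. \tag{17}$$
*Moreover, $\operatorname{rank}\Delta(\Lambda_\circ)\le np-\lceil m/n\rceil$, and the supremum in $(\mathfrak S)$ is $\det\Lambda_\circ$.*

*Proof.* Feasibility implies $\operatorname{tr}(\Lambda\sum_j\mathcal H_j\mathcal H_j^*)\le\operatorname{tr}\Sigma$, so the feasible set is bounded by (7). Small positive multiples of $I$ are strictly feasible. The objective is strictly concave and tends to $-\infty$ at singular matrices. This gives existence and uniqueness.

Equations (17) are the Karush–Kuhn–Tucker conditions, which are necessary and sufficient under strict feasibility. They imply
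$$m\le n\operatorname{rank}Z\le n\big(np-\operatorname{rank}\Delta(\Lambda_\circ)\big).$$

For $0<s<1$ we have $\Delta(s\Lambda_\circ)=(1-s)\Sigma+s\Delta(\Lambda_\circ)\succ0$, so (R) holds at $s\Lambda_\circ$. Theorem 4 now gives the value of the supremum. ∎

The next lemma shows that the supremum is usually attained. Perturbing an unstable model to a stable one is not enough, because this can destroy optimality. We restore (17) by also changing the input covariance.

**Lemma 8.** *The data in $\mathcal U$ for which $(\mathfrak S)$ has no optimizer lie in a proper real algebraic subset of $\mathcal V$.*

*Proof.* By Theorem 4 and Lemma 7, these are the data for which (R) fails at $\Lambda_\circ$. By the Tarski–Seidenberg theorem they form a semialgebraic set. A semialgebraic set with empty interior lies in a proper algebraic set. It therefore suffices to approximate each $(\Sigma,H)\in\mathcal U$ by data that have an optimizer.

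A fixed change of input coordinates acts linearly and invertibly on the data, and multiplies $\det\Lambda$ by a constant. So we may assume $\Lambda_\circ=I$. Write $\Delta=\Delta(I)$ and $r=\operatorname{rank}\Delta$. Take $Z$ from (17), any completion $[F\ E]$, and $\mathcal C,\mathcal D$ from Lemma 5(b).

The normalized pairs of order $r$ form a connected Stiefel manifold. It has a stable member, with $F$ a nilpotent shift. Hence there are stable normalized pairs $[F_\nu\ E_\nu]\to[F\ E]$. They need not be completions. Put
$$W_\nu=\mathcal D+z\mathcal C(I-zF_\nu)^{-1}E_\nu .$$
Let $H^{(\nu)}$ be its Markov data, $\mathcal H^{(\nu)}$ the corresponding solution of (4), and $T_\nu$ its tail.

The $W_\nu$ are bounded in $H^2$, and their Taylor coefficients converge to those of $\mathcal D+z\mathcal C(I-zF)^{-1}E$. So they converge weakly to that function, and $H^{(\nu)}\to H$, $\mathcal H^{(\nu)}\to\mathcal H$. By Lemma 5,
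$$\Delta_\nu:=\langle T_\nu,T_\nu\rangle=\Omega(\mathcal C,F_\nu)\Omega(\mathcal C,F_\nu)^*\longrightarrow\Gamma\Gamma^*=\Delta .$$
It follows from (9) that $\langle GW_\nu,GW_\nu\rangle\to\Sigma$.

Each $\Delta_\nu$ has rank at most $r$, and hence exactly $r$ for large $\nu$. The orthogonal projections $P_\nu$ onto $\ker\Delta_\nu$ therefore converge to the projection onto $\ker\Delta$. Thus $Z_\nu=P_\nu ZP_\nu\to Z$. For large $\nu$, define
$$\Lambda_\nu=\Big(\sum_j\mathcal H_j^{(\nu)}Z_\nu\mathcal H_j^{(\nu)*}\Big)^{-1},\qquad \Sigma_\nu=\langle GW_\nu\Lambda_\nu,GW_\nu\rangle .$$
By (17), $\Lambda_\nu\to I$. Since the $W_\nu$ are bounded in $H^2$, we get $\Sigma_\nu\to\Sigma$. So $(\Sigma_\nu,H^{(\nu)})\in\mathcal U$ for large $\nu$, and $(W_\nu,\Lambda_\nu)$ interpolates these data.

Every entry of $\tilde G$ is orthogonal to $bH^2$. By (6) and (9), the data matrix of $(\Sigma_\nu,H^{(\nu)})$ at $\Lambda_\nu$ is therefore $\langle T_\nu\Lambda_\nu,T_\nu\rangle$. This matrix has the same kernel as $\Delta_\nu$, so $Z_\nu$ annihilates it. Both equations in (17) hold, and $(W_\nu,\Lambda_\nu)$ is an optimizer. ∎

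**Lemma 9.** *There is a nonempty open subset of $\mathcal U$ on which every interpolant, whatever its input covariance, has degree at least $np-\lceil m/n\rceil$.*

*Proof.* Put $k=\lceil m/n\rceil\le p$. For $n\ge2$, let $S_0=\sum g(\omega)g(\omega)^*$, summed over the $(n-1)$th roots of unity. Its left kernel is spanned by the row $\xi_0$ for which
$$a:=\xi_0g=(1-z^{n-1})/\tau.$$
For $n=1$, take $S_0=0$ and $a=\xi_0g=1/\tau$.

Let $P$ be the projection onto the first $k$ coordinates of $\mathbb C^p$, and put
$$\Sigma^0=S_0\otimes P+I_n\otimes(I-P).$$
This matrix is nonnegative and satisfies the linear condition in (3). It has rank $np-k$, and its left kernel is spanned by the rows $\xi_0\otimes e_i^*$, $i\le k$.

For the Markov data of any $W$,
$$(\xi_0\otimes e_i^*)\mathcal H_j^*=\langle a\,e_i^*W,\ g_jI_m\rangle,\qquad i\le k,\ j\le n .$$
The function $a$ is outer, so $aH^2$ is dense in $H^2$. Hence $f\mapsto\langle af,g\rangle$ maps $H^2$ onto $\mathbb C^{1\times n}$. We may thus choose $W$ so that these $kn\ge m$ rows span $\mathbb C^{1\times m}$. Its Markov data $H^0$ satisfy (7).

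For the data $(\Sigma^0,H^0)$, the conditions $\Lambda\succeq0$ and $\Delta(\Lambda)\succeq0$ force $\Lambda=0$. Indeed, testing (6) on $\xi_0\otimes e_i^*$ shows that all the spanning rows annihilate $\Lambda$.

Now let data in $\mathcal U$ converge to $(\Sigma^0,H^0)$, and let $\Lambda_\nu$ be feasible for them in $(\mathfrak P)$. Then $\Lambda_\nu\to0$. Otherwise we could scale a subsequence down to a fixed positive norm, which preserves feasibility, and a limit point would contradict the preceding paragraph. So the data matrices converge to $\Sigma^0$ and eventually have rank at least $np-k$.

This rank bound therefore holds for all feasible $\Lambda$ and all data of $\mathcal U$ in some neighborhood of $(\Sigma^0,H^0)$. These data include $(\Sigma^0+\epsilon I,H^0)$ for small $\epsilon>0$. Lemma 6 completes the proof. ∎

**Theorem 10.** *Let the filters be channelwise of order $n$, with $m\le np$. Let $\Sigma$ and $H$ satisfy (3) and (7). Let $\Lambda_\circ$ be the unique solution of $(\mathfrak P)$, and put $\Delta=\Delta(\Lambda_\circ)$.*

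*(a) The supremum in $(\mathfrak S)$ is $\det\Lambda_\circ$. It is attained if and only if (R) holds, and every optimizer has input covariance $\Lambda_\circ$.*

*(b) Condition (R) holds for all such data outside a proper real algebraic subset of $\mathcal V$.*

*(c) If (R) holds, the least degree of an optimizer is*
$$\operatorname{rank}\Delta\le np-\lceil m/n\rceil .$$
*The optimizers of this degree correspond bijectively to the stable solutions of (12) among normalized pairs. The optimizer is unique in $H^2$ if and only if $\operatorname{ran}\Delta\cap\operatorname{ran}B=\{0\}$, and it is then given by (13).*

*(d) For every $g$ and all $m\le np$, there is a nonempty open set of data on which the least degree over all interpolants $(W,\Lambda)$ is exactly $np-\lceil m/n\rceil$. On this set an optimizer achieves that degree.*

*Proof.* Parts (a) and (c) follow from Theorem 4 and Lemmas 6 and 7. Part (b) is Lemma 8. For (d), remove the algebraic set of Lemma 8 from the open set of Lemma 9, and apply (c). ∎

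For scalar systems we obtain the following form of [1, Theorem 9]. The two filters may differ.

**Corollary 11.** *Let $m=p=1$, let the filters be as in (1), let $\Sigma$ satisfy (3), and let $H\ne0$. Let $\Lambda_\circ$ be the smallest generalized eigenvalue of $(\Sigma,\mathcal H^*\mathcal G_1^{-1}\mathcal H)$, and let $k$ be its multiplicity. Then $\Lambda_\circ$ is the supremum in $(\mathfrak S)$. It is attained if and only if the functions $\xi G$ with $\xi\Delta(\Lambda_\circ)=0$ have no common zero on the unit circle.*

*When it is attained, the optimizer is unique for every $k$. It equals $\xi\mathcal H^*\mathcal G_1^{-1}\tilde G/(\xi G)$ for each nonzero such $\xi$. If also $\tilde G=G$, its degree is $N-k$.*

*Proof.* Here $\Delta(\Lambda)=\Sigma-\Lambda\mathcal H^*\mathcal G_1^{-1}\mathcal H$. It is positive definite for $\Lambda<\Lambda_\circ$, nonnegative of rank $N-k$ at $\Lambda_\circ$, and not nonnegative beyond. Theorem 4 gives the supremum.

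At $\Lambda_\circ$, equation (12) gives $\operatorname{ran}A\Gamma\subset\operatorname{ran}[\Gamma\ B]$. If $B\in\operatorname{ran}\Gamma$, then $\operatorname{ran}\Gamma$ is a proper $A$-invariant subspace containing $B$. This contradicts reachability. So $d=0$, and (R) says that $G(z)\notin\operatorname{ran}\Delta$ for $|z|=1$. Theorem 4 and Lemma 6 give the remaining assertions. ∎

*Remark.* For real filters and real data, all the constructions can be carried out with real matrices. The splitting in Lemma 3 can be chosen real, and the real Stiefel manifolds involved are connected because $m\ge1$. Theorem 10 therefore also holds for real models, with $\mathcal V$ replaced by the space of real data.

In the scalar setting of [1], an optimizer has the least degree among all interpolants, by Lemma 6. Theorem 10(d) is a worst-case version of this property. Finding the least degree for each individual multivariable data set is hard.

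**Theorem 12.** *Fix $n\ge2$ and $g=(1,z,\dots,z^{n-1})^T$. Given channelwise data with $m=p$ and entries in $\mathbb Q$, satisfying (3) and (7), it is NP-hard to decide whether some interpolant $(W,\Lambda)$ has degree at most $(n-1)p$.*

The proof is in the Appendix.

## IV. EXAMPLES

**A supremum that is not attained.** Take $m=p=1$ and
$$G=\tilde G=\begin{bmatrix}1\\ z\end{bmatrix},\qquad H=\begin{bmatrix}1\\0\end{bmatrix},\qquad \Sigma=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$
Then $\mathcal H=\mathcal G_1=I$. The eigenvalue $\Lambda_\circ=1$ is simple, with $\xi=[1\ \ {-1}]$. The formula of [1, Theorem 9] returns $W=1$, whose state covariance is $I\neq\Sigma$. Since $\xi G=1-z$ vanishes on the circle, Corollary 11 shows that no optimizer exists. Every $\Lambda\in(0,1)$ does occur, with least degree $2$.

**Square systems.** Let $2\le m=p\le n$. The scalar theory suggests that degree $(n-1)p$ should be generically achievable. On the open set of Theorem 10(d), however, the least degree is $np-1$. On that set $d\ge p-1>0$, so there are also infinitely many optimizers.

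## V. FORMULAS FOR COMPUTATION

For channelwise data satisfying (3) and (7), an optimizer of least degree is obtained as follows.

1. Solve (4) for $\mathcal H$, and solve $(\mathfrak P)$ for $\Lambda_\circ$.
2. Factor $\Delta(\Lambda_\circ)=\Gamma\Gamma^*$ with $\Gamma$ of full column rank. An optimizer exists exactly when the pencil $\Pi\Gamma-z\Pi A\Gamma$ has the same rank at every point of the unit circle as at $z=0$.
3. Multiply $H$ and $\mathcal H$ on the left by $I_n\otimes\Lambda_\circ^{1/2}$, form $J$, and choose a completion (12). If the test in step 2 is passed, almost every choice has stable $F$.
4. Take $\mathcal C$ from (15). Evaluating (11) at zero gives $\mathcal D=H^*\tilde B+b(0)B^+(\Gamma E-J)$.

For stable $F$, the optimizer is
$$W(z)=\big(\mathcal D+z\mathcal C(I-zF)^{-1}E\big)\Lambda_\circ^{-1/2}.$$

## VI. CONCLUSIONS AND FUTURE WORK

For channelwise filters and generic data satisfying (3) and (7), maximizing $\det\Lambda$ yields a stable multivariable interpolant of degree at most $np-\lceil m/n\rceil$. No method can guarantee a smaller degree for generic data.

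Theorem 4 also covers tangential data and unrelated filters for each fixed $\Lambda$. Generic attainment and the degree formula have been proved only for channelwise filters, and we leave their extension to other filter pairs open.

## APPENDIX

We prove Theorem 12 by reduction from 3-SAT. The reduction passes through the equation
$$Y-C^*Y^{-1}C=Q. \tag{18}$$
For $Q\succ0$ it has a unique positive definite solution [14]; our $Q$ is not assumed definite. The description of solutions by invariant subspaces in Step 2 follows the classical approach to Riccati equations [15].

All constructed matrices have rational entries of polynomial bit length. We write $\nu_\pm$ for the numbers of positive and negative eigenvalues.

**Step 1: encoding the formula.** Take a formula with $k\ge1$ clauses of three literals each. Index the $p=3k$ literal occurrences clause by clause. Let $P$ be the adjacency matrix of the graph joining contradictory occurrences.

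Call an index set $\mathcal I$ a *selection* if it contains exactly one occurrence from each clause and the principal submatrix $P_{\mathcal I}$ is zero. The formula is satisfiable exactly when a selection exists. With $\mathbf 1=(1,1,1)^T$, put
$$K=I-I_k\otimes\mathbf 1\mathbf 1^T+\frac{P-I}{2p}.$$
The last term has norm at most $1/2$. So $\nu_-(K)=k$, and the eigenvalues of $K$ have moduli in $[1/2,5/2]$.

A set $\mathcal I$ of size $k$ satisfies $K_{\mathcal I}\prec0$ if and only if it is a selection. Indeed, two indices $i,j$ in one clause give $(e_i-e_j)^*K(e_i-e_j)>0$. If there is one index per clause, then $K_{\mathcal I}=(P_{\mathcal I}-I)/(2p)$. This is negative definite exactly when $P_{\mathcal I}=0$.

Set $\epsilon=1/(1000p^2)$ and
$$L=I+\frac\epsilon p\operatorname{diag}(1,\dots,p),\qquad \Phi=K+LKL .$$
For every $X$ we have $\|LXL-X\|\le3\epsilon\|X\|$. Hence $\nu_-(\Phi)=k$, and the eigenvalues of $\Phi$ have moduli in $[1/2,6]$. Define
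$$Y_0=\Phi^{-1},\qquad C=Y_0L,\qquad Q=Y_0-LY_0L .$$
Then
$$\|Y_0\|\le2,\qquad\|C\|\le3,\qquad\|C^{-1}\|\le6,\qquad\|Q\|\le6\epsilon. \tag{19}$$

**Step 2: the solutions of (18).** The matrix $Y_0$ solves (18). Let $Y=Y_0+X$ be Hermitian and invertible. Subtracting the two equations shows that $Y$ solves (18) exactly when $X=-LX(I+\Phi X)^{-1}L$, that is,
$$XL^{-1}(I+\Phi X)+LX=0. \tag{20}$$

Since $I+\Phi X=\Phi Y$ is invertible, (20) makes $\operatorname{ran}X$ invariant under $L$. The diagonal entries of $L$ are distinct. So $X=UX_1U^*$, where $U$ consists of the coordinate columns of some set $\mathcal I$ and $X_1$ is invertible. Equation (20) becomes
$$X_1^{-1}+L_{\mathcal I}X_1^{-1}L_{\mathcal I}=-\Phi_{\mathcal I}.$$
The diagonal entries of $L$ are positive, so its only solution is $X_1^{-1}=-K_{\mathcal I}$. Therefore
$$Y=Y_0-UK_{\mathcal I}^{-1}U^*.$$

Conversely, let $K_{\mathcal I}$ be invertible and define $Y$ by this formula. The two Schur complements of
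$$\begin{bmatrix}Y_0&U\\U^*&K_{\mathcal I}\end{bmatrix}$$
are $Y$ and $K_{\mathcal I}-\Phi_{\mathcal I}=-L_{\mathcal I}K_{\mathcal I}L_{\mathcal I}$. So $Y$ is invertible, it solves (18), and
$$\nu_-(Y)+\nu_-(K_{\mathcal I})=k+\nu_+(K_{\mathcal I}).$$
Since $\nu_-(K_{\mathcal I})\le k$, we have $Y\succ0$ if and only if $|\mathcal I|=k$ and $K_{\mathcal I}\prec0$.

Thus the positive definite solutions of (18) correspond exactly to the selections. Each has the form $Y=Y_0+2pUU^*$, so $\|Y\|\le2p+2$.

**Step 3: the data for $n=2$.** Put
$$M=-\frac{C^*}{2p},\qquad R=4pI+4p^2C^{-*}QC^{-1},\qquad S=\begin{bmatrix}R-Q&C^*\\C&R\end{bmatrix}.$$
By (19) and $p\ge3$, we have $R\succeq(4p-1)I$ and $S\succ0$.

Prescribe $W(0)=I$ and $W'(0)=M$. Then (7) holds, and
$$\mathcal H^*=\begin{bmatrix}I&M\\0&I\end{bmatrix}.$$
Set $\Sigma=\mathcal H^*S\mathcal H\succ0$. Since $MC+C^*M^*+MRM^*=Q$, both diagonal blocks of $\Sigma$ equal $R$. So (3) holds. With $Y=R-\Lambda$,
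$$\Delta(\Lambda)=\mathcal H^*\begin{bmatrix}Y-Q&C^*\\C&Y\end{bmatrix}\mathcal H .$$

Because $C$ is invertible, $\Delta(\Lambda)\succeq0$ forces $Y\succ0$. Hence $\Delta(\Lambda)$ is nonnegative of rank at most $p$ exactly when $Y$ is a positive definite solution of (18). By Theorem 4 and Lemma 6, an interpolant of degree at most $p$ yields a selection.

Conversely, a selection gives such a $Y$, and $\Lambda=R-Y\succ0$ because $4p-1>2p+2$. It remains to check (R). After normalization, with $\tilde C=[0\ \ I]$,
$$\Pi=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad J=\begin{bmatrix}0\\M\Lambda^{1/2}\end{bmatrix}.$$
Take any completion, and suppose that $x=\xi\Pi\Gamma$ satisfies $xF=\lambda x$ with $|\lambda|=1$. Then $0=xE=\xi\Pi J$. Since $M$ is invertible, $\xi\Pi=0$, and so $x=0$. By Lemma 3, (R) holds. Theorem 4 and Lemma 6 give an interpolant of degree $p$.

**Step 4: general $n$.** Prescribe the first $n$ Taylor coefficients of $W$ to be $I,0,\dots,0,M$. Take the block Toeplitz covariance with diagonal blocks $R$, corner blocks $\Sigma_{12}$ and $\Sigma_{21}$ from Step 3, and zeros elsewhere. These data satisfy (3) and (7).

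After a permutation, the data matrix is the direct sum of the one in Step 3 and $n-2$ copies of $Y$. It is therefore nonnegative of rank at most $(n-1)p$ only if $Y$ is a positive definite solution of (18). Conversely, if $W$ is the interpolant from Step 3, then $W(z^{n-1})$ is an interpolant of degree $(n-1)p$ with the same $\Lambda$.

So an interpolant of degree at most $(n-1)p$ exists if and only if the formula is satisfiable. ∎
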